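# The Smoothed Inferential Complexity of Credal Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing a posterior probability bound in a credal polytree is NP-hard, even for ternary variables. This paper shows that the hardness does not survive small random changes to the numbers. For any fixed limits on the number of categories and of parents, we give a deterministic algorithm that always returns the exact bound, under arbitrary evidence, and has polynomial smoothed complexity. The algorithm applies to every credal network of fixed width, with a running time governed by a new parameter of the instance. We prove that this parameter is polynomial in perturbed polytrees. We also show that hardness persists when the number of categories is unbounded, when deterministic tables are exempt from perturbation, and for maximin problems.

## 1 Introduction

This paper asks whether the computational cost of imprecise probabilities is typical or depends on carefully tuned numbers. [de Campos and Cozman, 2005] found that passing from Bayesian to credal networks tends to raise complexity by one step. The basic example is belief updating in polytrees, which goes from polynomial to NP-complete.

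Binary polytrees are tractable by the 2U algorithm [Fagiuoli and Zaffalon, 1998], but a single ternary variable already makes trees NP-hard [Mauá *et al.*, 2014]. For fixed treewidth and a fixed number of categories, [Mauá *et al.*, 2012] gave a fully polynomial approximation scheme, along with an exact algorithm that performs well in experiments. See [Mauá and Cozman, 2020] for a survey. To our knowledge, no average-case or smoothed polynomial bound was known for exact updating in non-binary credal polytrees.

We prove such a bound. Fix the maximum number of categories and of parents. An adversary chooses the polytree, the credal sets, the query and the evidence, and then the vertices of the credal sets receive independent noise of magnitude $\sigma$. **Exact updating then takes time polynomial in the input size, $1/\sigma$ and $1/\eta$, with probability at least $1-\eta$** (Theorem 10). The answer is always correct.

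The usual route to a result of this kind is isolation [Mulmuley *et al.*, 1987; Beier and Vöcking, 2006]: noise separates the best solution from the others by an inverse polynomial gap, so an approximation scheme finds it. Here there is no such gap. In a binary chain of $n$ nodes with all probabilities in $[1/3,2/3]$, the choice made at the first node changes the last marginal by at most $3^{1-n}$. Smoothed bounds for Pareto sets [Brunsch and Röglin, 2015] do not apply either. They need a separate random weight for each monomial of the objective, and our objective is a ratio of polynomials with exponentially many monomials.

Our argument has two parts. The first is an algorithm that lowers an upper bound geometrically, and uses the partial solutions of one round to decide which can be merged in the next. The second is a weaker substitute for isolation: noise forces all solutions within $\tau$ of the optimum to have *derivatives* that agree to order $\sqrt\tau$. When two such solutions exchange a subtree, the two errors of order $\sqrt\tau$ multiply, and the loss is again of order $\tau$. This holds at all scales simultaneously, and it keeps the algorithm's lists short.

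Section 2 describes the networks and the noise. Section 3 defines the problems and our parameter. Section 4 contains the results, which are summarized in Table 1, and Section 5 lists open questions.

## 2 Credal Networks and Perturbations

Consider a directed acyclic graph with variables $X_1,\dots,X_n$, where $X_j$ has $d_j\ge2$ categories. It is a *polytree* if it has no undirected cycle. It is a *$(d,k)$-polytree* if, in addition, each variable has at most $d$ categories and at most $k$ parents. The number of children is unrestricted.

**Definition** A *credal network* gives, for each $X_j$ and each configuration of its parents, a nonempty finite list of mass functions on $X_j$, called *vertices*. The local credal set is their convex hull.

Let $N$ be the total number of vertices. A *choice* at node $j$ picks one vertex for each parent configuration. It thus forms a table $\theta$ with one *row* per configuration. A *selection* $x$ makes a choice at every node and defines a Bayesian network $P_x$. There are at most $2^N$ selections. We adopt strong independence, so the joint credal set is the convex hull of the $P_x$ [Cozman, 2000].

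We use smoothed analysis [Spielman and Teng, 2004] in the form given by [Beier and Vöcking, 2006].

**Definition** Fix a graph, the lengths of the lists, a query, evidence, and $\phi\ge1$. A random network is *$\phi$-smooth* if its vertices are independent, and the first $d_j-1$ entries of each vertex have a joint density bounded by $\phi$. Its *$B$-bit version* is obtained by rounding all entries up to multiples of $2^{-B}$ and renormalizing each vertex.

For example, start from any network and replace each vertex $v$ by $(1-\sigma)v+\sigma U$, with $U$ drawn independently and uniformly from the simplex. The result is $\phi$-smooth with $\phi=(d-1)!\,\sigma^{1-d}$. Precise rows are lists of length one, and they are perturbed too.

## 3 Reasoning

Let $e$ be the evidence, and let $q$ be a set of categories of an unobserved variable $Q$. As usual, we assume that $P_x(e)>0$ for all $x$. Put $R(x)=P_x(q\mid e)$. The upper probability of $q$ given $e$ is $R^*=\max_xR(x)$.

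**Definition** `CN-Pr` is the problem of computing $R^*$ and a selection that attains it. Its decision version compares $R^*$ with a rational threshold.

Lower probabilities are obtained by complementing $q$. We also consider two maximin problems of [de Campos and Cozman, 2005]. `BN-MmAP` compares $\max_a\min_bP(a,b\mid e)$ with a threshold in a Bayesian network. `CN-MAP` does the same for $\max_a\underline P(a\mid e)$ in a credal network. In these two problems $a$ and $b$ range over configurations of given sets of variables.

The *regret* of a selection is $\operatorname{reg}(x)=R^*-R(x)$. For a set $S$ of nodes we write $x=(a,b)$, where the *partial selection* $a$ contains the choices in $S$ and $b$ contains the others.

**Definition** A set $S$ is *$H$-tame* if its partial selections can be divided into at most $H$ classes such that
$$\operatorname{reg}(a',b)\le H\operatorname{reg}(a,b)$$
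for all $a,a'$ in the same class and all $b$.

**Lemma 1** *A set with at most $H$ partial selections is $H$-tame. The disjoint union of an $H_1$-tame set and an $H_2$-tame set is $H_1H_2$-tame.*

**Proof** For the first claim, use singleton classes. For the second, use pairs of classes and change the two parts one after the other. □

**Definition** A *decomposition* is a rooted binary tree whose leaves are the nodes $1,\dots,n$. Each tree node is identified with the set $S$ of leaves below it. The *boundary* of $S$ consists of the variables that occur both in a table of $S$ and in a table outside $S$. The *width* is the largest size of a boundary.

These are branch decompositions. Networks whose moral graphs have fixed treewidth have decompositions of fixed width.

## 4 Complexity results

Call a decision problem *robustly NP-hard* if some NP-hard problem has a polynomial reduction to it that remains correct whenever the entries of the vertices are changed by at most $\sigma$, for some inverse polynomial $\sigma$. Unless NP ⊆ BPP, such a problem cannot be solved in time polynomial in the input size and $1/\sigma$, with high probability, under efficiently samplable noise of magnitude $\sigma$.

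| Problem in polytrees | Worst case | After perturbation |
|---|---|---|
| `CN-Pr`, binary variables | Polynomial (1) | Polynomial (1) |
| `CN-Pr`, fixed $d,k$ | NP-hard (2) | **Smoothed polynomial** (3) |
| The same, deterministic tables kept | NP-hard (2) | Robustly NP-hard (4) |
| `CN-Pr`, unbounded $d$ | NP-hard (5) | Robustly NP-hard (4) |
| `BN-MmAP`, `CN-MAP`, fixed $d,k$ | NP-hard (6) | Robustly NP-hard (6) |

Table 1: Summary of results. Hardness for fixed $d,k$ refers to sufficiently large constants.

The entries have the following sources.

1. [Fagiuoli and Zaffalon, 1998].
2. [Mauá *et al.*, 2013; 2014], already for $d=3$.
3. Theorem 10, which uses the algorithm of Theorem 4.
4. Theorem 11.
5. [de Campos and Cozman, 2005].
6. Theorem 12.

Constants and degrees of polynomials may depend on $d$, $k$ and the width. We use the standard fact that $t$ affine functions on $\mathbb R^D$ realize $O(t^D)$ sign patterns when $D$ is fixed.

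### 4.1 An exact algorithm

Take a rational network of input length $s$, with at most $d$ categories per variable and a decomposition of width at most $w$. All the numbers $P_x(e)$ and $P_x(q,e)$ have a common denominator of at most $2^s$. Hence distinct values of $R$ differ by at least $4^{-s}$.

Add an artificial node $0$ with two choices, $0$ and $1$. For $r>R^*$ define the positive function
$$F_r(x,0)=P_x(e),\qquad F_r(x,1)=(r-R(x))P_x(e)=rP_x(e)-P_x(q,e).$$
A *side* is a set of the decomposition, or the complement of one in $\{0,\dots,n\}$. Each side is a singleton or a disjoint union of two smaller sides.

For a partial selection $a$ on a side, multiply its tables, enter the evidence, and sum out the variables that are not on the boundary. This gives a vector $\alpha(a)$ with entries in $\{0\}\cup[2^{-s},1]$. Entering $q$ as well gives a vector $\beta(a)$. If $b$ is a partial selection on the opposite side, then $P(e)=\langle\alpha(a),\alpha(b)\rangle$ and $P(q,e)=\langle\beta(a),\beta(b)\rangle$. Consequently
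$$F_r(a,b)=\langle u(a),u(b)\rangle$$
for vectors of dimension $D=2d^w$, computable in polynomial time along the decomposition.

Define the *distortion* between partial selections on the same side by
$$\operatorname{dist}(a,a')=\max_{b,b'}\frac{F_r(a,b)\,F_r(a',b')}{F_r(a,b')\,F_r(a',b)}.$$
Its logarithm is Hilbert's projective distance between two rows of $F_r$ [Birkhoff, 1957]. Distortion is symmetric and satisfies a multiplicative triangle inequality. On a union of two sides, it is at most the product of the distortions of the two parts. A *$C$-net* for a side is a list such that every partial selection on that side is within distortion $C$ of some member.

The next lemma uses a basis of maximum volume, also known as a barycentric spanner [Awerbuch and Kleinberg, 2008].

**Lemma 2** *Let $0<\varepsilon\le1$. A list with pairwise distortions at most $C$ can be divided, in time polynomial in its encoding length, into at most $(7DC/\varepsilon)^D$ parts with pairwise distortions at most $1+\varepsilon$.*

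**Proof** Fix any $b_0$ and put $\hat u(a)=u(a)/F_r(a,b_0)$. For each $b$, the positive numbers $\langle\hat u(a),u(b)\rangle$ vary by a factor of at most $C$ over the list.

By exhaustive search, choose among the $\hat u(a)$ a basis of their span with maximum volume. By Cramer's rule, every $\hat u(a)$ has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cells of side $\varepsilon/(3DC)$. If $a,a'$ fall in the same cell, then for every $b$,
$$|\langle\hat u(a)-\hat u(a'),u(b)\rangle|\le(\varepsilon/3)\,\langle\hat u(a'),u(b)\rangle .$$
The same holds with $a$ and $a'$ exchanged. Thus $\operatorname{dist}(a,a')\le(1+\varepsilon/3)^2\le1+\varepsilon$. □

**Lemma 3** *Suppose that all sets of the decomposition are $H$-tame, and that $R^*+4^{-s-1}\le r\le2$. Then the partial selections on each side fall into $\operatorname{poly}(s,H)$ classes with pairwise distortions at most $2$.*

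**Proof** For a set of the decomposition, refine its $H$ classes by the binary exponents of the entries of $\alpha(a)$, treating zero separately. Within a refined class, and for fixed $b$, the value $P(e)$ varies by a factor of at most $2$. The value $r-R=(r-R^*)+\operatorname{reg}$ varies by a factor of at most $H$. Distortions are therefore at most $4H^2$, and Lemma 2 reduces them to $2$.

For the opposite side, take representatives $a_1,\dots,a_t$ of the classes just obtained. All values of $F_r$ lie in $[2^{-3s-2},2]$. Classify $b$ by the signs of
$$F_r(a_i,b)-2^lF_r(a_1,b),\qquad 1\le i\le t,\quad l\in\mathbb Z,\quad |l|\le3s+3.$$
These expressions are linear in $u(b)$, so there are polynomially many classes.

Let $b,b'$ be in the same class, and consider the ratio $F_r(a,b)/F_r(a,b')$. It changes by a factor of at most $2$ when $a$ is replaced by its representative $a_i$, and again when $a_i$ is replaced by $a_1$. Hence $\operatorname{dist}(b,b')\le16$. Apply Lemma 2 once more. □

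The algorithm combines the trimming of message lists [de Campos, 2011; Mauá *et al.*, 2012] with a threshold update in the style of path-following methods [Renegar, 1988].

**Theorem 4** *Fix $d$ and $w$. There is a deterministic algorithm that solves `CN-Pr` exactly, given a decomposition of width at most $w$. If all sets of the decomposition are $H$-tame, it runs in time $\operatorname{poly}(s,H)$. It does not need to know $H$ or the classes.*

**Proof** The algorithm works in rounds, starting from $r=2$. Each round builds a $2$-net for every side and then lowers $r$.

*Building the nets.* Process the sides by increasing size. For a singleton, list all choices. There are polynomially many, since a node has at most $w$ parents.

For a union of two sides, list all pairs from their new nets. Divide this list into groups with pairwise distortions at most $256$, as explained next. Apply Lemma 2 to each group with $\varepsilon=1/(2n)$, and keep one member of each part. By induction, a side with $t$ elements receives a $(1+\varepsilon)^{t-1}$-net. This is a $2$-net because $t\le n$.

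*Forming the groups.* In the first round, group by the binary exponents of $\alpha(a)$. Since $F_2/P(e)\in[1,2]$, distortions within a group are at most $16$. The number of groups is polynomial in $s$.

In later rounds, the previous nets are still $8$-nets, as we check below. Define $\operatorname{dist}'$ like $\operatorname{dist}$, but with $b,b'$ restricted to the previous net of the opposite side. It can be computed directly, and
$$\operatorname{dist}'\le\operatorname{dist}\le64\operatorname{dist}'.$$
Greedily choose a maximal set of centers with pairwise $\operatorname{dist}'>2$, and assign each member of the list to a center within $\operatorname{dist}'\le 2$. Within a group $\operatorname{dist}'\le4$, so $\operatorname{dist}\le256$. Different centers lie in different classes of Lemma 3, so there are $\operatorname{poly}(s,H)$ groups.

*Lowering $r$.* Let $\hat x$ maximize $R$ over the net for $\{1,\dots,n\}$, and put $\mu=r-R(\hat x)$. On this side, distortion is simply the ratio between values of $r-R$. Therefore
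$$r-R^*\le\mu\le2(r-R^*).$$
If $\mu<4^{-s}$, then $\hat x$ is optimal and we stop. Otherwise replace $r$ by $r-\mu/4$.

This multiplies $r-R^*$ by a factor in $[1/2,3/4]$, and each value of $F_r$ by a factor in $[1/2,1]$. Distortions grow by a factor of at most $4$, so $2$-nets remain $8$-nets. Moreover $r-R^*$ never falls below $4^{-s-1}$, as Lemma 3 requires.

There are $O(s)$ rounds, $r$ has $O(s^2)$ bits, and every net has size $\operatorname{poly}(s,H)$. Tameness was used only to bound the number of groups, so the answer is correct on every input. □

### 4.2 Messages and their derivatives

Now consider a $(d,k)$-polytree with positive entries. We may assume that it is connected. Join each table to the variables that occur in it. The resulting bipartite graph is a tree, which we root at $Q$. Let $T_j$ be the set of tables in the subtree of table $j$, including $j$.

A *branch at $V$* is a union $\bigcup_{j\in J}T_j$, where $J$ is a set of tables directly below the variable $V$. Merging subtrees one at a time, from the leaves upward, gives a decomposition of width at most $k+1$. Each of its sets is either a branch, or one table together with at most $k$ branches. By Lemma 1, it is enough to prove that branches are tame.

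Fix a selection. Each table $j$ sends the usual message $m$ to the variable $V$ above it. To compute it, take each variable directly below $j$, multiply its incoming messages and its evidence indicator (if any), and normalize to a mass function. Let $p$ be the product of these mass functions over the parents of $X_j$ other than $V$. If $X_j\ne V$, let $\lambda$ be the mass function obtained for $X_j$. There are two types of table:
$$
\begin{aligned}
&\text{type }\pi\ (X_j=V): && m(v)=\sum_yp(y)\,\theta(v\mid y),\\
&\text{type }\lambda\ (X_j\neq V): && m(v)=\sum_{y,z}p(y)\,\theta(z\mid v,y)\,\lambda(z).
\end{aligned}
$$
If all entries of $\theta$ are at least $\delta$, then $\delta\le m(v)\le1$.

Choices below an observed variable do not affect $R$. Thus branches at observed variables are $1$-tame, and from now on $V$ is unobserved. All norms below are $\ell_1$ norms.

We can write $R=\langle\nu,m\rangle/\langle\omega,m\rangle$, where $\omega$ is a mass function, $0\le\nu\le\omega$, and both depend only on tables outside $T_j$. The gradient of $R$ with respect to $m$ is
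$$g=(\nu-R\omega)/\langle\omega,m\rangle,$$
and $\langle g,m\rangle=0$. Replacing $m$ by $m'$ changes $R$ by
$$\langle g,m'-m\rangle\,\frac{\langle\omega,m\rangle}{\langle\omega,m'\rangle}.\tag{1}$$

The vector
$$h(v)=g(v)m(v)=P_x(v,q\mid e)-R(x)P_x(v\mid e)$$
is the same for all tables directly below $V$. It has sum zero and norm at most $1$. For a branch at $V$, put $\ell(v)=\sum_{j\in J}\ln m_j(v)$. A change of choices in the branch that adds $\Delta$ to $\ell$ changes $R$ by
$$\frac{\sum_vh(v)\exp\Delta(v)}{\sum_vP_x(v\mid e)\exp\Delta(v)}.\tag{2}$$

A *slope* $\gamma(x)$ is the derivative of $R(x)$ as mass moves from a category $z'$ to a category $z$ in one specified vertex. It is zero if $x$ does not use that vertex. For a table $j$, let $\Gamma(x)$ be the array of slopes at the vertices used by $x$, indexed by rows and pairs $(z,z')$. Writing $\nabla f(z,z')=f(z)-f(z')$, we have
$$\Gamma=p\otimes\nabla g\quad(\text{type }\pi),\qquad\Gamma=p\otimes g\otimes\nabla\lambda\quad(\text{type }\lambda).\tag{3}$$

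For type $\lambda$, let $\theta_0$ be the table with uniform rows. Put $\bar m=m-1/d_j$ and $A=\langle g,\bar m\rangle$. Then $A$ is the derivative of $R$ in the direction $\theta-\theta_0$. For any fixed category $z_0$,
$$\bar m(v)=\sum_{y,z}p(y)\bigl(\theta(z\mid v,y)-1/d_j\bigr)\nabla\lambda(z,z_0).\tag{4}$$

We compare slopes through $\psi(\gamma)=\operatorname{sgn}(\gamma)\sqrt{|\gamma|}$. If $G=\max(|\gamma|,|\gamma'|)$, then checking equal and opposite signs gives
$$\tfrac12\sqrt G\,|\psi(\gamma)-\psi(\gamma')|\le|\gamma-\gamma'|\le2\sqrt G\,|\psi(\gamma)-\psi(\gamma')|.\tag{5}$$

Fix $0<\delta\le1/d$, $K\ge4$, and $\tau_0=2^{-L}\le\delta$. Call a function $f$ on an interval *regular* if $f=f_1/f_2$, where $f_1,f_2$ are affine with derivatives in $[-1,1]$, and $0\le f_1\le f_2$ and $\delta\le f_2\le1$ on the interval. Then $f'$ is a constant divided by $f_2^2$. So $f'$ keeps its sign and varies by a factor of at most $\delta^{-2}$. Also $|f'|\le2/\delta$ and $|f''|\le2|f'|/\delta$.

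Suppose that we vary one table, keeping its entries at least $\delta$, either by moving mass between two entries of a vertex or along a line at unit Euclidean speed. Then each $R(x)$ is regular, because $\langle\omega,m\rangle$ is a convex combination of entries of the table.

Given a finite family of regular functions, call a point $t$ *stable* if
$$\bigl(\psi(f'(t))-\psi(f_*'(t))\bigr)^2\le K\bigl(f_*(t)-f(t)+\tau_0\bigr)$$
for every member $f$ and every member $f_*$ that is maximal at $t$. The next lemma is a quantitative form of the fact that convex functions are twice differentiable almost everywhere. Its bound does not depend on the size of the family.

**Lemma 5** *On an interval of length $O(1)$, the unstable points have measure $O(L/(\delta^3K))$.*

**Proof** Translate the interval so that it starts at $0$. For a power of two $M$, consider the members with $\sup|f'|\le M$, if there are any. For each of them, $f(t)+Mt^2/\delta$ is convex. Let $\Phi_M$ be the supremum of all tangent lines of these convex functions. It is convex on $\mathbb R$, with derivative of size $O(M/\delta)$. Its second derivative is therefore a measure $\mu_M$ of total mass $O(M/\delta)$.

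Let $f,f_*$ witness that $t$ is unstable. Put
$$G=\max(|f'(t)|,|f_*'(t)|),\qquad\Delta=|f'(t)-f_*'(t)|>0,\qquad\tau=f_*(t)-f(t).$$
Instability gives $G>\tau_0$ and, by (5), $\Delta^2>KG\tau/4$. Choose $M$ with $G/\delta^2\le M<2G/\delta^2$. Both functions then take part in $\Phi_M$. Put $\rho=8\Delta/(KG)$, so that $\tau<\Delta\rho/2$.

Suppose $f'(t)>f_*'(t)$; the other case is symmetric. The tangent coming from $f_*$ supports $\Phi_M$ at $t$, with some derivative $c$. The tangent coming from $f$ gives
$$\Phi_M(t+\rho)\ge\Phi_M(t)-\tau+(c+\Delta)\rho\ge\Phi_M(t)+(c+\Delta/2)\rho.$$
Hence
$$\mu_M([t-\rho,t+\rho])\ge\Delta/2\ge K\delta^2M\rho/32.$$

The Hardy–Littlewood maximal inequality states that, for a finite measure $\mu$, the points $t$ with $\mu([t-\rho,t+\rho])\ge C\rho$ for some $\rho>0$ have measure $O(\mu(\mathbb R)/C)$ [Rudin, 1987, Chapter 7]. So each $M$ accounts for measure $O(1/(\delta^3K))$. Since $\tau_0\le M\le4/\delta^3$, there are $O(L)$ values of $M$. □

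For type $\lambda$, the array $\Gamma$ does not change if $\nabla\lambda$ is multiplied by a scalar and $g$ is divided by it. To control that scalar we will need to know that $A$ is rarely small.

Fix a table of type $\lambda$, a choice at it, and all vertices not in that choice. For the selections that make this choice, regard $R(x)$ as a function of the chosen table $\theta$. Let $\theta$ range over the set $\Omega$ of tables with entries at least $\delta$. For a member $f$ of this family, let $A_f(\theta)$ be its derivative in the direction $\theta-\theta_0$.

**Lemma 6** *Let $\mathbf i$ be a direction that moves mass between two entries of one row. Call $\theta\in\Omega$ flat if some member $f$ that is maximal at $\theta$ satisfies*
$$|A_f(\theta)|+\tau_0\le\varepsilon\,|\partial_{\mathbf i}f(\theta)|.$$
*The flat tables have volume $O\bigl(L/(\delta^3K)+\varepsilon K^3/\delta^9\bigr)$.*

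**Proof** Discard the tables that are unstable on their line in direction $\mathbf i$, or on their ray from $\theta_0$. The set $\Omega$ has bounded dimension and diameter. By Lemma 5, Fubini's theorem and polar coordinates, the discarded volume is $O(L/(\delta^3K))$.

Let $\theta$ and $\theta'=\theta+t\mathbf i$ be remaining flat tables, with witnesses $f$ and $\tilde f$. By symmetry, assume that $G=|\partial_{\mathbf i}f(\theta)|\ge|\partial_{\mathbf i}\tilde f(\theta')|$. Flatness gives $\tau_0\le\varepsilon G$. Along the line, both functions have first derivatives of size at most $G/\delta^2$ and second derivatives of size at most $2G/\delta^3$.

Put $\tau=\tilde f(\theta')-f(\theta')\ge0$. Since $\tilde f(\theta)\le f(\theta)$, Taylor's formula at $\theta'$, stability on the line, and (5) give
$$\tau\le\frac{2|t|}{\delta}\sqrt{KG(\tau+\tau_0)}+O(Gt^2/\delta^3).$$
It follows that $\tau+\tau_0=O(KGt^2/\delta^3+\varepsilon G)$. Stability of $\theta'$ on its ray now gives
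$$|A_f(\theta')|\le2|A_{\tilde f}(\theta')|+O(K)(\tau+\tau_0)=O\bigl(KG\varepsilon+K^2Gt^2/\delta^3\bigr).$$

Write $f=f_1/f_2$ as above. Differentiation shows that, throughout $\Omega$,
$$A_f(\theta)=\bigl(f(\theta)-f(\theta_0)\bigr)f_2(\theta_0)/f_2(\theta).$$
Therefore
$$\delta^2G|t|\le|f(\theta')-f(\theta)|\le\bigl(|A_f(\theta)|+|A_f(\theta')|\bigr)/\delta.$$
Combining these bounds, we obtain $\delta^3|t|\le C(K\varepsilon+K^2t^2/\delta^3)$ for a constant $C$. Hence
$$|t|\le2CK\varepsilon/\delta^3\qquad\text{or}\qquad|t|\ge\delta^6/(2CK^2).$$

Cut each line in direction $\mathbf i$ into $O(K^2/\delta^6)$ pieces shorter than the second bound. In each piece, the remaining flat tables have diameter $O(K\varepsilon/\delta^3)$. Integrating over the lines finishes the proof. □

From now on, $Y\lesssim Z$ means that $Y\le CZ$ for a factor $C$ bounded by a fixed polynomial in $N,\phi,1/\eta$ and $L$. We write $Y\asymp Z$ when this holds in both directions.

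**Lemma 7** *Let $0<\eta<1$ and $\delta=\eta/(4dN\phi)$. There is an integer $L_0\ge\log_2(1/\delta)$, with $L_0=O(N^2\log(2\phi)+N\log(1/\eta))$, that has the following property. For each $L\ge L_0$, with probability at least $1-\eta$, a $\phi$-smooth $(d,k)$-polytree and any optimal selection $x^*$ satisfy:*

- **(a)** *All entries of all vertices are at least $\delta$.*
- **(b)** *Any two values $R(x),R(x')$ are either identical as functions of the vertices, or differ by at least $2^{-L_0}$.*
- **(c)** *For every slope $\gamma$ and every $x$, we have $\bigl(\psi(\gamma(x))-\psi(\gamma(x^*))\bigr)^2\lesssim\operatorname{reg}(x)+\tau_0$.*
- **(d)** *For every table of type $\lambda$, we have $\|\Gamma(x^*)\|\lesssim|A(x^*)|+\tau_0$.*

**Proof** Each entry is below $\delta$ with probability at most $\phi\delta$. So (a) fails with probability at most $\eta/4$.

For (b), let $0<\zeta<1$, and take a nonzero integer polynomial in $t$ variables with degree at most $2$ in each. We claim that its absolute value is below $\zeta^{2t}$ on a subset of $[0,1]^t$ of volume at most $4t\zeta$. By induction, its leading coefficient in the last variable has absolute value at least $\zeta^{2t-2}$, except on volume $4(t-1)\zeta$. Outside that set, a value below $\zeta^{2t}$ forces the last variable to be within $\zeta$ of the real part of one of at most two roots. This proves the claim.

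Apply it to the nonzero polynomials among
$$P_x(q,e)P_{x'}(e)-P_{x'}(q,e)P_x(e),$$
whose absolute values are lower bounds on $|R(x)-R(x')|$. There are at most $4^N$ of them, in at most $dN$ free coordinates with joint density at most $\phi^N$. Taking $\zeta=\eta/(16dN(4\phi)^N)$ gives (b), except with probability $\eta/4$.

For (c), fix a slope and condition on all other vertices. Apply Lemma 5 to the family of all $R(x)$, on each line in the direction of that slope. There are $O(N)$ slopes. So the probability that (a) holds and some slope violates stability is $O(N\phi L/(\delta^3K))$.

For (d), take a union bound over the at most $nN^{d^k}$ pairs of a table and a choice, and over the $O(1)$ directions $\mathbf i$. The vertices of a choice have joint density at most $\phi^{d^k}$. Also, $x^*$ is maximal among the selections that share its choice at the table. So Lemma 6 applies.

Choose first $K$, and then $1/\varepsilon$, as sufficiently large polynomials. Each of the last two failure probabilities is then at most $\eta/4$. □

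### 4.3 Perturbed polytrees are tame

In Lemmas 8 and 9, assume that (a)–(d) hold. Call two selections *alike at $V$* if their vectors $h,h'$ satisfy one of the following conditions:

- Both norms are at most $\tau_0$.
- Both norms exceed $\tau_0$ and have the same binary exponent, and $h(v),h'(v)$ have the same sign for every $v$.

This divides the selections into $O(L)$ classes.

**Lemma 8** *Let $x,x'$ be alike at $V$, and put $\tau=\tau_0+\max(\operatorname{reg}(x),\operatorname{reg}(x'))$. Let $m,m'$ be their messages from a table $j$ directly below $V$, and put $E_j=\ln m-\ln m'$. Then, for every $v$,*
$$|h(v)|\,E_j(v)^2+|h(v)-h'(v)|\,|E_j(v)|\lesssim\tau.$$

**Proof** Primes refer to $x'$. Messages lie in $[\delta,1]$, and $h-h'=m'(g-g')+g(m-m')$ coordinatewise. So it suffices to prove
$$|g(v)|\,(m(v)-m'(v))^2+|g(v)-g'(v)|\,|m(v)-m'(v)|\lesssim\tau.\tag{6}$$
This is immediate if $\|h\|,\|h'\|\le\tau_0$. Otherwise $\|g\|\asymp\|g'\|$, and $g,g'$ have the same signs. Put $G=\max(\|\Gamma\|,\|\Gamma'\|)$.

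*Small slopes.* For type $\pi$, the message has sum one and $\langle g,m\rangle=0$, so
$$g(v)=\sum_{v'}m(v')\nabla g(v,v').\tag{7}$$
For type $\lambda$, (4) gives $\|\bar m\|=O(\|\nabla\lambda\|)$. In both cases, (3) yields
$$(\|g\|+\|g'\|)\,\|m-m'\|\lesssim G.$$
This proves (6) whenever $G\lesssim\tau$. We may therefore assume that $\rho=\sqrt{\tau/G}$ is below any prescribed inverse polynomial. The factors hidden in the rest of the proof do not depend on that threshold.

*Comparing the arrays.* Call a row *split* if $x$ and $x'$ use different vertices in it. By (c), each slope satisfies $(\psi(\gamma(x))-\psi(\gamma(x')))^2\lesssim\tau$. An unused vertex has slope zero, so
$$\text{in a split row, all entries of }\Gamma\text{ and }\Gamma'\text{ have absolute value}\lesssim\tau.\tag{8}$$
Together with (5) for the other rows, this gives
$$\|\Gamma-\Gamma'\|\lesssim\sqrt{\tau\max(\|\Gamma\|,\|\Gamma'\|)}=\rho G.\tag{9}$$
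In particular, both arrays have norm at least $G/2$. Write $\Gamma=p\otimes\Lambda$ as in (3). Summing $\Gamma-\Gamma'$ over $y$ gives $\|\Lambda-\Lambda'\|\lesssim\rho G$. Then (9) gives $\|p-p'\|\lesssim\rho$.

*Type $\pi$.* By (8), a split row has $p(y)\lesssim\tau/G\le\rho$. Hence $\|m-m'\|\lesssim\rho$. By (7), we have $\|g\|\lesssim G$ and $\|g-g'\|\lesssim\rho G$. Since $\rho^2G=\tau$, (6) follows.

*Type $\lambda$: agreement up to a scalar.* Put $c=\|\nabla\lambda\|$. Then $c=O(1)$, $c\|g\|\asymp G$, and $c\asymp\|\nabla\lambda'\|$. Let $v_0$ maximize $|g(v)|$, and put $\kappa=g(v_0)/g'(v_0)$. This number is positive because the signs agree.

The slice of $\Lambda-\Lambda'$ at $v_0$ is $g(v_0)(\nabla\lambda-\nabla\lambda'/\kappa)$. Thus $\|\nabla\lambda-\nabla\lambda'/\kappa\|\lesssim\rho c$, which implies $\kappa\asymp1$. The identity
$$\Lambda-\Lambda'=(g-\kappa g')\otimes\nabla\lambda'/\kappa+g\otimes(\nabla\lambda-\nabla\lambda'/\kappa)$$
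then gives
$$\|g-\kappa g'\|\lesssim\rho\|g\|.\tag{10}$$

Let $\xi(v)=c\sum\min(p(y),p'(y))$, where the sum is over the $y$ for which row $(v,y)$ is split. From (4) and (8),
$$|\bar m'(v)-\kappa\bar m(v)|\lesssim\rho c+\xi(v),\qquad(|g(v)|+|g'(v)|)\,\xi(v)\lesssim\tau.\tag{11}$$

*Type $\lambda$: the scalar is close to one.* The bounds in (8) and (9) did not use likeness, so they also apply to the pair $x,x^*$. They give $\|\Gamma(x^*)\|\asymp G$ and $\|\Gamma-\Gamma(x^*)\|\lesssim\rho G$.

By (4), $A$ is a linear combination of entries of $\Gamma$. The coefficients are bounded and depend only on the vertices used. Hence $|A-A(x^*)|\lesssim\rho G$, where split rows are handled by (8). Since $\rho$ is small and $\tau_0\le\rho^2G$, property (d) implies $|A|\gtrsim G$.

Now exchange the choices of $x$ and $x'$ on $T_j$. Neither selection can gain more than $\tau$. By (1),
$$\langle g,m'-m\rangle\le\tau/\delta,\qquad\langle\kappa g',m-m'\rangle\le\kappa\tau/\delta.$$
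By (10) and (11), the left sides are $(\kappa-1)A$ and $(1-\kappa)A$, up to errors of size $\lesssim\rho G$. Thus $|\kappa-1|\,|A|\lesssim\rho G$, and so $|\kappa-1|\lesssim\rho$.

Substituting in (10) and (11), we find
$$\|g-g'\|\lesssim\rho\|g\|,\qquad|m(v)-m'(v)|\lesssim\rho c+\xi(v).$$
In (6), the terms coming from $\rho c$ are $\lesssim\rho^2G=\tau$. The terms coming from $\xi(v)$ are $\lesssim\tau$ by (11). □

The proof concerns one table at a time and uses no induction on the tree. For that reason the polynomial losses do not accumulate with depth.

**Lemma 9** *The partial selections on a branch fall into a number of classes polynomial in $N,\phi,1/\eta,L$, such that*
$$\operatorname{reg}(a',b)\lesssim\operatorname{reg}(a,b)+\tau_0$$
*for all $a,a'$ in the same class and all $b$.*

**Proof** Let the branch be $\bigcup_{j\in J}T_j$, at the variable $V$. In each class of selections alike at $V$, choose a *center* $x^\circ$ of least regret. Let $h^\circ$ and $\ell^\circ$ be its vectors.

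The vector $\ell$ depends only on the partial selection on the branch, and its entries lie in $[-n\ln(1/\delta),0]$. Classify $\ell$ by the outcomes of the following comparisons:

- Compare each $\ell(v)$ with all integers in its range.
- For each center, compare $\langle h^\circ,\ell-\ell^\circ\rangle$ and each $\ell(v)-\ell^\circ(v)$ with $\pm\tau_0,\pm2\tau_0,\pm4\tau_0,\dots$, until these thresholds exceed $n\ln(1/\delta)$ in size.

These are polynomially many affine comparisons in dimension at most $d$. They therefore define polynomially many classes.

Let $a,a'$ be in the same class. Put $x=(a,b)$, $x'=(a',b)$ and $\tau=\operatorname{reg}(x)+\tau_0$. Let $x^\circ$ be the center alike to $x$, so that $\operatorname{reg}(x^\circ)\le\operatorname{reg}(x)$. Put $E=\ell-\ell^\circ=\sum_{j\in J}E_j$. Lemma 8 for the pair $x,x^\circ$, summed over $j$ with the Cauchy–Schwarz inequality, gives
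$$|h(v)|\,E(v)^2+|h(v)-h^\circ(v)|\,|E(v)|\lesssim\tau.\tag{12}$$

Next, exchange the choices of $x$ and $x^\circ$ on a single $T_j$. Neither gains more than $\tau$, so (2) gives
$$\langle h,\exp(-E_j)\rangle\lesssim\tau,\qquad\langle h^\circ,\exp E_j\rangle\lesssim\tau.$$
Both $h$ and $h^\circ$ have sum zero, and $|\exp t-1-t|\le t^2/\delta$ when $|t|\le\ln(1/\delta)$. By Lemma 8, applied in both orders, it follows that $-\langle h,E_j\rangle\lesssim\tau$ and $\langle h^\circ,E_j\rangle\lesssim\tau$. The same lemma gives $|\langle h-h^\circ,E_j\rangle|\lesssim\tau$. Combining these bounds and summing over $j$,
$$|\langle h^\circ,E\rangle|\lesssim\tau.\tag{13}$$

Finally, put $\Delta=\ell'-\ell$. Since $a$ and $a'$ are in the same class,
$$|\Delta(v)|\le1,\qquad|\Delta(v)|\le|E(v)|+2\tau_0,\qquad|\langle h^\circ,\Delta\rangle|\le|\langle h^\circ,E\rangle|+2\tau_0.$$
By (2), (12) and (13),
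$$|R(x')-R(x)|\lesssim|\langle h^\circ,\Delta\rangle|+|\langle h-h^\circ,\Delta\rangle|+\sum_v|h(v)|\Delta(v)^2\lesssim\tau.\qquad\square$$

**Theorem 10** *For all fixed $d$ and $k$, there are a deterministic algorithm and a constant $c$ with the following properties. The algorithm solves `CN-Pr` exactly on every rational $(d,k)$-polytree. On the $B$-bit version of any $\phi$-smooth $(d,k)$-polytree, with $B\ge cN^2\log_2(2\phi)$, its running time $T$ satisfies*
$$\Pr\bigl[T>(B\phi/\eta)^c\bigr]\le\eta\qquad\text{for every }0<\eta<1.$$

**Proof** Run the algorithm of Theorem 4 on the decomposition of Section 4.2. It suffices to show that, with probability at least $1-\eta$, all its sets are $H$-tame for some $H$ polynomial in $N,\phi,1/\eta$. Every set is $2^N$-tame, which settles the case $\eta<2^{-N}$. We may thus assume $\eta\ge2^{-N}$, so that $L_0=O(N^2\log(2\phi))$.

Let $C\ge1$ be the polynomial factor in Lemma 9. We can choose $L=O(L_0)$ such that $C\tau_0<2^{-L_0}$. Suppose that (a)–(d) hold for the unrounded network, and take $a,a'$ in the same class of Lemma 9.

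If $\operatorname{reg}(a,b)=0$, then $\operatorname{reg}(a',b)<2^{-L_0}$, so it is zero by (b). Otherwise (b) gives $\operatorname{reg}(a,b)\ge\tau_0$, and hence $\operatorname{reg}(a',b)\le2C\operatorname{reg}(a,b)$. Thus every branch is tame with a polynomial parameter. By Lemma 1, all sets of the decomposition are $H$-tame for a polynomial $H$.

Rounding changes each entry by a relative amount $O(2^{-B}/\delta)$. It therefore changes each $R(x)$ by $O(n2^{-B}/\delta)$, which is at most $2^{-L_0}/8$ when $c$ is large. By (b), the optimal selections all define the same function of the vertices, so they remain tied. They also remain optimal, and every other regret changes by a factor of at most $2$. In the rounded network, all sets of the decomposition are therefore $4H$-tame. □

**Remark** The algorithm is given neither $\phi$ nor $\eta$. As in [Beier and Vöcking, 2006], smoothed polynomial time means a polynomial tail bound; we do not claim polynomial expected time. The condition on $B$ asks that the noise be present in polynomially many digits.

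### 4.4 Hardness that survives perturbation

**Theorem 11** *The decision version of `CN-Pr` in polytrees is robustly NP-hard in each of the following cases:*

- *The number of categories is unbounded.*
- *There are at most three categories and a fixed number of parents, but deterministic tables are not perturbed.*

**Proof** For the first case, use the network in Theorem 3 of [de Campos and Cozman, 2005], with vacuous roots. For a formula with $t$ clauses, its upper probability is $(1+t^*)/(t+1)$, where $t^*$ is the largest number of clauses that can be satisfied together. There is no evidence. Changing the entries by $\sigma$ changes this value by at most $n(t+1)\sigma$, so an inverse polynomial $\sigma$ preserves $t^*$.

For the second case we use [Mauá *et al.*, 2013, Theorem 3]. It proves NP-hardness for $(3,2)$-polytrees without evidence, in which all nodes are precise except for binary vacuous roots. The values and the threshold are rationals of polynomial length. So it suffices to reproduce the value to within $2^{-\operatorname{poly}(s)}$. We do so with deterministic tables at all non-root nodes, allowing $\sigma=0.01$ at the roots. Let $t$ be a sufficiently large polynomial in $s$.

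Replace each vacuous root by a complete ternary tree of majority gates, of depth $\lceil\log_2t\rceil$, whose inputs have credal sets $[0.1,0.9]$. This is the classical amplification: each level takes an error $\varepsilon$ to at most $3\varepsilon^2$. The output interval contains $[2^{-t},1-2^{-t}]$.

A parity chain on $t$ roots with probabilities near $1/2$ gives a coin within $2^{-t}$ of fair. A chain of AND and OR gates on $t$ such coins gives any prescribed probability, to within $O(t2^{-t})$. Each original precise table can be written as a deterministic function of its parents and of two such coins per row.

The result is a polytree of polynomial size with a bounded number of parents per node. Its value differs from the original by $O(st2^{-t})$. □

**Theorem 12** *`BN-MmAP` and `CN-MAP` are robustly NP-hard in $(26,3)$-polytrees.*

**Proof** Take a 3CNF formula with $t$ clauses and $M$ variables, and encode its literals as integers $\pm1,\dots,\pm M$. For each clause, create two uniform ternary roots. The root $A_i$ picks a literal $l_i$ of the clause, and the root $B_i$ carries a flag $0$, $1$ or $2$. The formula is satisfiable exactly when some configuration $a$ picks no two complementary literals.

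Add a chain $S_1,\dots,S_t$, where $S_i$ has parents $A_i$, $B_i$ and (for $i>1$) $S_{i-1}$. It behaves as follows:

- Flag $0$ leaves the state unchanged.
- Flag $1$ stores two independent bits $Y_1,Y_2$ of mean $(M+l_i)/(2M)$.
- Flag $2$ stores two independent bits $Z_1,Z_2$ of mean $(M-l_i)/(2M)$.
- A repetition of flag $1$ or of flag $2$ leads to an absorbing state.

This takes $5\cdot5+1=26$ states. Give $S_t$ a binary child $W$. If flags $1$ and $2$ each occurred exactly once, let $W=1$ with probability $\bigl(1+(Y_1-Z_1)(Y_2-Z_2)\bigr)/2$. Otherwise let $W=1$ with certainty. In the first case, if the flags occurred at $i$ and $i'$, then
$$P(W=1\mid a,b)=\frac12+\frac{(l_i+l_{i'})^2}{8M^2}.$$
So $\max_a\min_bP(W=1\mid a,b)$ is $1/2$ for an unsatisfiable formula, and at least $1/2+1/(8M^2)$ for a satisfiable one. The corresponding value for $W=0$ is zero.

For `BN-MmAP`, use no evidence, maximize over $W$ and the $A_i$, and minimize over the $B_i$. The optimum is $9^{-t}$ times the value for $W=1$. For `CN-MAP`, make the $B_i$ vacuous; the factor is then $3^{-t}$. Changing the entries by $\sigma$ changes either optimum by a relative amount $O(t\sigma)$. A sufficiently small constant multiple of $1/(tM^2)$ therefore preserves the gap. □

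## 5 Conclusion

For polytrees with a fixed number of categories and of parents, the step from polynomial Bayesian updating to NP-hard credal updating disappears under inverse polynomial noise. Exact inference, previously guaranteed to be efficient in binary polytrees, takes smoothed polynomial time for every fixed number of categories. The same noise does not remove the hardness caused by large variables or by an opposing minimizer, and it must reach deterministic tables to be effective.

Two questions remain open. First, the exponent in Theorem 10 is large and depends on $d$ and $k$. We have not tried to optimize it, and we make no claim about practical speed. Second, Theorem 4 holds for all networks of fixed width, but our proof of tameness uses the fact that every message in a polytree passes through a single table. We do not know whether perturbed credal networks of fixed width with loops are tame as well.

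## References

[Awerbuch and Kleinberg, 2008] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[Beier and Vöcking, 2006] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[Birkhoff, 1957] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

[Brunsch and Röglin, 2015] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), 2015.

[Cozman, 2000] F. G. Cozman. Credal networks. *Artificial Intelligence*, 120:199–233, 2000.

[de Campos, 2011] C. P. de Campos. New complexity results for MAP in Bayesian networks. In *Int. Joint Conf. on Artificial Intelligence*, 2011.

[de Campos and Cozman, 2005] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. In *Int. Joint Conf. on Artificial Intelligence*, 2005.

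[Fagiuoli and Zaffalon, 1998] E. Fagiuoli and M. Zaffalon. 2U: An exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106(1):77–107, 1998.

[Mauá and Cozman, 2020] D. D. Mauá and F. G. Cozman. Thirty years of credal networks: Specification, algorithms and complexity. *Int. Journal of Approximate Reasoning*, 126:133–157, 2020.

[Mauá *et al.*, 2012] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *Int. Journal of Approximate Reasoning*, 53(8):1183–1199, 2012.

[Mauá *et al.*, 2013] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. On the complexity of strong and epistemic credal networks. In *Conf. on Uncertainty in Artificial Intelligence*, 2013. arXiv:1309.6845.

[Mauá *et al.*, 2014] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

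[Mulmuley *et al.*, 1987] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[Renegar, 1988] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40:59–93, 1988.

[Rudin, 1987] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
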